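# Extremal Point Selections for Piecewise Polyhedral Multifunctions by Elimination

Claude

*Autonomous unpublished manuscript*

Finzel and Li proved that a piecewise polyhedral multifunction with polyhedral domain has a continuous extremal point selection through any prescribed extremal point of one of its values. We give a short proof which needs no result from linear programming. In suitable coordinates the selection is the lexicographic minimum, and eliminating one variable at a time yields a formula for it that is visibly continuous.

The same formula shows that the strict best approximation from a nonempty polyhedral set is piecewise affine. It also gives a piecewise affine, quasi-linear extremal point selection for the $\ell_1$-metric projection onto a subspace. These results are known; only the proofs are at issue.

## 1. Introduction

Let $F:\mathbb R^n\to 2^{\mathbb R^m}$ be a multifunction whose values are polyhedra. As $x$ moves, the vertices of $F(x)$ may merge and split, and one asks whether a given vertex can be followed continuously over the whole domain. The question arises for solution sets of parametric linear programs and for best approximation in polyhedral norms. Lipschitz continuity of $F$ and of its vertex set is not enough [4, Example 3.1]. The central theorem of Finzel and Li [4, Theorem 3.3] gives a positive answer when $F$ is piecewise polyhedral with polyhedral domain.

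We use the terminology of [4]. A set is *polyhedral* if it is the solution set of finitely many weak affine inequalities. A *polyhedral subdivision* of a polyhedral set $D$ is a finite family of polyhedral sets of dimension $\dim D$, with union $D$, any two of which meet in a set of smaller dimension. A function on $D$ is *piecewise affine* if it is affine on every member of some polyhedral subdivision.

The *domain* of $F$ is $D=\{x:F(x)\ne\emptyset\}$. We call $F$ *polyhedral* if its graph is polyhedral. We call it *piecewise polyhedral* if $D$ has a polyhedral subdivision $\{D_1,\dots,D_k\}$ such that each restriction $F|_{D_i}$, with graph $\{(x,y):x\in D_i,\ y\in F(x)\}$, is polyhedral. An *extremal point selection* is a function $s$ on $D$ such that $s(x)$ always belongs to $\operatorname{ext}F(x)$, the set of extremal points of $F(x)$.

The proof in [4] maximizes a linear functional over $F(x)$. The functional is chosen in the interior of a normal cone and, by Baire's theorem, outside a finite union of subspaces, so that the maximizer is unique. Continuity is taken from the Lipschitz stability theory of linear programs [8, 9]. The selection is then extended from one piece $D_i$ to the next.

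For a single polyhedral piece there is earlier work. The Lifting Theorem of Walkup and Wets [15] provides a continuous extremal point selection, and its proof passes through a basis decomposition theorem for linear programs. Böhm [1] showed that the optimal set of a linear program depends continuously on the right-hand side, and deduced that a continuous optimal solution exists. Jones, Kerrigan and Maciejowski [7] obtain a unique continuous optimizer of a parametric linear program by lexicographic perturbation.

Our proof combines two old ideas: lexicographic tie-breaking, and Fourier–Motzkin elimination with back substitution [14, Section 12.2]. Jiang and Luli [6, Proposition 2.6] recently used the same induction to construct continuous and differentiable solutions of linear inequalities in one parameter, without regard to extremality. The choice of active constraints at the given vertex, and the appeal to connectedness of $D$, already occur in [4]. Our observation is that back substitution, always taking the least admissible value, gives existence, extremality and continuity of the selection at once. No generic functional, duality or stability theorem is needed. The selections on different pieces agree automatically, since each depends only on the set $F(x)$. We have not seen the theorem derived in this way.

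Section 2 contains the one lemma we need, and Section 3.1 deduces the theorem of Finzel and Li. These two parts form the complete proof and cite nothing. Section 3.2 describes all continuous extremal point selections. Sections 4 and 5 apply the lemma to least norm selections and to metric projections.

Inequalities between vectors are meant componentwise. For a matrix or vector $Q$ and an index set $J$, we write $Q_J$ for the part of $Q$ formed by the rows with index in $J$.

## 2. Lexicographic Minima

A vector $y$ *precedes* $y'$ lexicographically if the first nonzero component of $y'-y$ is positive. The least element of a set $S\subset\mathbb R^m$ in this total order, if there is one, is denoted by $\operatorname{lexmin}S$. It is an extremal point of $S$, because for $v\neq0$ one of $y+v$ and $y-v$ precedes $y$.

**Lemma 2.1.** *Let $F:\mathbb R^n\to2^{\mathbb R^m}$ be a polyhedral multifunction with domain $D$. If $\operatorname{lexmin}F(\bar x)$ exists for one $\bar x\in D$, then $s(x):=\operatorname{lexmin}F(x)$ exists for all $x\in D$, and $s$ is continuous on $D$.*

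**Proof.** We use induction on $m$, the case $m=0$ being trivial. Write $y=(z,t)$ with $z\in\mathbb R^{m-1}$ and $t\in\mathbb R$. Sorted by the sign of the coefficient of $t$, the inequalities defining the graph of $F$ read

$$
t\ge a_i(x,z)\ \ (i\in I),\qquad t\le b_j(x,z)\ \ (j\in J),\qquad c_l(x,z)\ge0\ \ (l\in L),
$$

with affine functions $a_i,b_j,c_l$ and finite, possibly empty, index sets. Let $F'(x)$ be the set of all $z$ for which this system has a solution $t$. Then $z\in F'(x)$ if and only if $a_i(x,z)\le b_j(x,z)$ for all $(i,j)\in I\times J$ and $c_l(x,z)\ge0$ for all $l\in L$. So $F'$ is a polyhedral multifunction with domain $D$.

By the definition of the order, $(z,t)=\operatorname{lexmin}F(x)$ exactly when $z=\operatorname{lexmin}F'(x)$ and $t$ is the least number with $(z,t)\in F(x)$. At $\bar x$ this shows that $\operatorname{lexmin}F'(\bar x)$ exists and that $I\ne\emptyset$. By induction, $s'(x):=\operatorname{lexmin}F'(x)$ exists and is continuous on $D$. Hence, for every $x\in D$,

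$$
\operatorname{lexmin}F(x)=\Bigl(s'(x),\ \max_{i\in I}a_i\bigl(x,s'(x)\bigr)\Bigr), \tag{2.1}
$$

and the right-hand side is continuous. □

## 3. Extremal Point Selections

### 3.1. A Selection Through a Given Extremal Point

The main result is the following [4, Theorem 3.3]. The values of $F$ need not be bounded.

**Theorem 3.1.** *Let $F:\mathbb R^n\to2^{\mathbb R^m}$ be piecewise polyhedral with polyhedral domain $D$, and let $\bar x\in D$ and $\bar y\in\operatorname{ext}F(\bar x)$. Then $F$ has a continuous extremal point selection $s$ on $D$ with $s(\bar x)=\bar y$.*

**Proof.** Write $F(\bar x)=\{y:Qy\ge q\}$, and let $J$ index the inequalities that are equalities at $\bar y$. If $Q_Jv=0$, then $\bar y\pm\varepsilon v\in F(\bar x)$ for small $\varepsilon>0$, so $v=0$. Thus $m$ rows of $Q_J$ form an invertible matrix $B$, and $By\ge B\bar y$ for all $y\in F(\bar x)$. Taking $By$ as new coordinates in $\mathbb R^m$, which affects neither hypothesis nor conclusion, we may assume that $\bar y=\operatorname{lexmin}F(\bar x)$.

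Let $E$ be the set of $x\in D$ for which $s(x):=\operatorname{lexmin}F(x)$ exists. By Lemma 2.1, applied to $F|_{D_i}$, each of the finitely many closed pieces $D_i$ either lies in $E$ or misses $E$. So $E$ and $D\setminus E$ are both closed. Since $D$ is connected and $\bar x\in E$, we have $E=D$. By the same lemma $s$ is continuous on each $D_i$, and hence on $D$. Finally, $s(\bar x)=\bar y$, and $s(x)$ is extremal in $F(x)$ because it is a lexicographic minimum. □

**Remark 3.2.** The proof uses only that $D$ is connected and is a finite union of polyhedral sets on which $F$ is polyhedral. Convexity of $D$ and the dimension conditions on the pieces play no role. Connectedness cannot be omitted, as $D=\{0,1\}$, $F(0)=\{0\}$, $F(1)=\mathbb R$ shows.

### 3.2. The Set of All Continuous Extremal Point Selections

Finzel and Li also show that the continuous extremal point selections are piecewise affine and finite in number [4, Theorem 3.7]. This rests on a patching principle (cf. [13] and [4, Lemma 2.1]). For completeness we give their argument in condensed form.

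**Lemma 3.3.** *Let $D\subset\mathbb R^n$ be a nonempty polyhedral set and let $f_1,\dots,f_r:\mathbb R^n\to\mathbb R^m$ be affine. Only finitely many continuous functions $f$ on $D$ satisfy $f(x)\in\{f_1(x),\dots,f_r(x)\}$ for all $x\in D$. Each of them is piecewise affine and Lipschitz continuous.*

**Proof.** Work in the affine hull of $D$, and discard repetitions among the $f_i$ there. For $i\ne j$ choose a hyperplane containing $\{f_i=f_j\}$. These hyperplanes cut the interior of $D$ into finitely many open convex cells $U_1,\dots,U_d$, whose closures form a polyhedral subdivision of $D$.

On a cell, the sets $\{f=f_i\}$ are relatively closed, are disjoint, and cover the cell. So $f$ equals a single $f_i$ on the cell, and by continuity on its closure. Thus $f$ is piecewise affine, and there are at most $r^d$ such functions. Splitting a segment of $D$ along the subdivision shows that any common Lipschitz constant of the $f_i$ is one for $f$. □

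**Theorem 3.4.** *Let $F$ be piecewise polyhedral with nonempty polyhedral domain $D$. Then $F$ has only finitely many continuous extremal point selections $s_1,\dots,s_N$, where $N\ge0$. They are piecewise affine and Lipschitz continuous, and*

$$
\operatorname{ext}F(x)=\{s_1(x),\dots,s_N(x)\}\quad\text{for }x\in D. \tag{3.1}
$$

**Proof.** There are matrices $Q^i,A^i$ and vectors $q^i$ such that

$$
F(x)=\{y:Q^iy\ge q^i-A^ix\}\quad\text{for }x\in D_i. \tag{3.2}
$$

By the first step in the proof of Theorem 3.1, every extremal point of this set equals $(Q^i_J)^{-1}(q^i-A^ix)_J$ for some $J$ with $Q^i_J$ invertible. These are finitely many affine functions of $x$, so Lemma 3.3 applies. Equation (3.1) is then Theorem 3.1. □

**Remark 3.5.** By (3.1), $\operatorname{ext}F$ is Lipschitz continuous on $D$ in the Hausdorff metric whenever it is nonempty. For polyhedral $F$ this is due to Walkup and Wets [16].

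## 4. Least Norm Selections

Let $\mathbf{lns}(x)$ be the point of $F(x)$ of least Euclidean norm. The next result is [4, Theorem 4.4]. We keep the decomposition by active constraints used there, but obtain continuity from Lemma 2.1 rather than from Hausdorff continuity of $F$.

**Theorem 4.1.** *If $F$ is piecewise polyhedral with nonempty polyhedral domain $D$, then $\mathbf{lns}$ is piecewise affine on $D$.*

**Proof.** Let $x\in D_i$ and use (3.2). By the Karush–Kuhn–Tucker theorem [12, Corollary 28.3.1], $y=\mathbf{lns}(x)$ if and only if, for some index set $J$ and some $w\ge0$,

$$
y\in F(x),\qquad y=(Q^i_J)^Tw,\qquad Q^i_Jy=(q^i-A^ix)_J .
$$

For fixed $i$ and $J$, these conditions and $x\in D_i$ define a polyhedral set of triples $(x,y,w)$. Eliminating variables as in Lemma 2.1, we see that its projection to $(x,y)$ is polyhedral and is the graph of $\mathbf{lns}$ over a polyhedral set $D_{i,J}$.

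A singleton is its own lexicographic minimum. So $\mathbf{lns}$ is continuous on each nonempty $D_{i,J}$ by Lemma 2.1, and piecewise affine there by Theorem 3.4. These finitely many closed sets cover $D$, and Lemma 3.3 completes the proof. □

## 5. Selections for Metric Projections

### 5.1. Lexicographic Best Approximation

Let $K\subset\mathbb R^n$ be a nonempty polyhedral set. Let $\|\cdot\|_P$ be a polyhedral norm, that is, a norm which is a maximum of finitely many linear functions. We write $\Pi_{K,P}(x)$ for the set of points of $K$ nearest to $x$ in this norm.

**Proposition 5.1.** *Let $p_1=\|\cdot\|_P$, and let each of $p_2,\dots,p_r$ be a maximum of finitely many linear functions on $\mathbb R^n$. For every $x\in\mathbb R^n$ the vector*

$$
\bigl(p_1(x-y),\dots,p_r(x-y),\,y\bigr) \tag{5.1}
$$

*attains a lexicographic minimum over $y\in K$, at a point $s(x)\in\Pi_{K,P}(x)$. The functions $s$ and $\operatorname{dist}(\cdot,K)$ are piecewise affine.*

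**Proof.** The multifunction

$$
F(x):=\{(t,y)\in\mathbb R^r\times K:\ t_i\ge p_i(x-y)\text{ for }1\le i\le r\}
$$

is polyhedral with domain $\mathbb R^n$. For $\bar x\in K$ we have $\operatorname{lexmin}F(\bar x)=(0,\bar x)$, since $t_1\ge0$ on $F(\bar x)$ and $t_1=0$ forces $y=\bar x$. By Lemma 2.1 and Theorem 3.4, $(t(x),s(x)):=\operatorname{lexmin}F(x)$ exists everywhere and is piecewise affine.

Minimality forces $t_i(x)=p_i(x-s(x))$ for all $i$. Since $F(x)$ contains all the vectors (5.1), $s(x)$ minimizes (5.1). In particular $t_1(x)=\operatorname{dist}(x,K)$. □

It follows that $\Pi_{K,P}(x)=\{y\in K:p_1(x-y)\le t_1(x)\}$ is polyhedral on each piece on which $t_1$ is affine. Hence Theorems 3.1, 3.4 and 4.1 apply to $\Pi_{K,P}$. This recovers [4, Theorems 5.2, 5.3, 6.1 and 6.3].

### 5.2. Strict Best Approximation

For $v\in\mathbb R^n$, let $v^*$ list $|v_1|,\dots,|v_n|$ in nonincreasing order. In the formulation of Huotari and Li [5], Rice's strict best approximation [11] is the point $\mathbf{sba}_K(x)=y\in K$ for which $(x-y)^*$ is lexicographically least.

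Finzel and Li [4, Theorem 6.9] deduce the next theorem from the subspace case [2] by a limit of best $\ell_p$-approximations. We use instead the sums of the largest components, a standard device in lexicographic min-max optimization [10].

**Theorem 5.2.** *For a nonempty polyhedral set $K$, the strict best approximation $\mathbf{sba}_K$ is a well-defined, piecewise affine selection of $\Pi_{K,\infty}$.*

**Proof.** For $1\le k\le n$ let $p_k(v):=v_1^*+\dots+v_k^*$. This is the maximum of all sums of $k$ distinct components of $v$ with arbitrary signs, and $p_1=\|\cdot\|_\infty$. Taking partial sums preserves the lexicographic order. So the point $y=s(x)$ of Proposition 5.1 minimizes $(x-y)^*$, and it remains to prove uniqueness.

Let $y'$ be another minimizer and put $w=(y+y')/2$. By convexity $p_k(x-w)\le p_k(x-y)$ for all $k$, and by minimality these are all equalities. So $x-y$, $x-y'$ and their midpoint have the same rearrangement, hence the same Euclidean norm. Therefore $y=y'$. □

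### 5.3. Quasi-linear Selections in the $\ell_1$-Norm

The last result was obtained by Finzel [3] through a perturbation analysis.

**Theorem 5.3.** *For a linear subspace $G$ of $\mathbb R^n$, the metric projection $\Pi_{G,1}$ has a piecewise affine extremal point selection $s$ which is quasi-linear, that is,*

$$
s(\alpha x+g)=\alpha s(x)+g\quad\text{for }x\in\mathbb R^n,\ \alpha\in\mathbb R,\ g\in G. \tag{5.2}
$$

**Proof.** Apply Proposition 5.1 with $K=G$, $p_1=\|\cdot\|_1$ and $p_{i+1}(v)=|v_i|$ for $1\le i\le n$. The residuals $x-y$ with $y\in\Pi_{G,1}(x)$ lie in one closed orthant. Indeed, if two of them had strictly opposite signs in some component, their midpoint would have smaller norm.

So the map $y\mapsto(|x_1-y_1|,\dots,|x_n-y_n|)$ is affine and injective on $\Pi_{G,1}(x)$. Its lexicographic minimizer $s(x)$ is therefore extremal in $\Pi_{G,1}(x)$, and is the only point of $G$ that lexicographically minimizes $(p_1(x-y),\dots,p_{n+1}(x-y))$.

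For $\alpha\ne0$, the substitution $(x,y)\mapsto(\alpha x+g,\alpha y+g)$ multiplies this vector by $|\alpha|$, so uniqueness gives (5.2). For $\alpha=0$, (5.2) says that $s(g)=g$, which is clear. □
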